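# Iterated softmax is not 1/2-Lipschitz: Tight bounds for Sinkhorn normalization across all $\ell_p$ norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn normalization applies softmax alternately to the rows and columns of a matrix of logits. It is used in optimal transport, permutation learning and attention. Nair (2025) showed that one softmax is $1/2$-Lipschitz in every $\ell_p$ norm. In this work, we determine how much of this bound survives iteration. For $n\times n$ matrices and $K\ge2$ normalizations, the Lipschitz constant has order $Kn^{1/p}$ whenever $K$ is at most a small power of $n$. For $p=\infty$ it tends to exactly $K/2$ as $n$ grows, and for $p=1$ it is asymptotic to $nK/6$ when $K$ also grows. The lower bounds come from matrices on which the iteration follows a prescribed schedule and picks up the same perturbation many times. The converged operator behaves differently. Its constant has order $n^{|1/p-1/2|}$, equals $1/2$ for $p=2$, and equals $\frac{\sqrt2-1}{2}\sqrt n+O(1)$ for $p\in\{1,\infty\}$. In particular, the Euclidean constant is $1/2$ after one step and in the limit, but at least $\sqrt{n-2}/8$ at every step in between.

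## 1 Introduction

Many learning systems need matrices whose rows and columns both sum to one. Such matrices are transport plans in entropic optimal transport (Cuturi, 2013) and relaxed permutations in ranking and matching (Adams & Zemel, 2011; Mena et al., 2018). They also serve as attention weights (Sander et al., 2022). They are usually computed by repeating softmax along the two axes a fixed number of times, and gradients are often propagated through these repetitions.

Formally, let $X\in\mathbb R^{n\times n}$ and let $A=\exp(X)$ entrywise. Divide each row of $A$ by its sum, then each column, then each row again, and so on. We write $S_K(X)$ for the result of $K$ such steps, so that $S_1$ is the row-wise softmax. The iterates converge to the unique doubly stochastic matrix $S_\infty(X)$ obtained from $A$ by positive row and column scalings (Sinkhorn, 1964). Using entrywise norms, define
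$$
L_p(n,K)=\sup_{X\ne X'}\frac{\|S_K(X)-S_K(X')\|_p}{\|X-X'\|_p},\qquad 1\le K\le\infty .
$$
An inverse temperature $\lambda$ multiplies this quantity by $\lambda$, so we take $\lambda=1$.

These constants govern robustness certificates and the size of backpropagated gradients. Nair (2025) proved that $L_p(n,1)=1/2$ for all $p$ and all $n\ge2$; the upper bound for $p=2$ also appears in Yudin et al. (2025). Since the value $1/2$ is tight, a further improvement has to enlarge the class of maps that it covers. Iterated softmax is a natural candidate.

Earlier work on Sinkhorn normalization addresses other forms of stability. Strong convexity of the negative entropy gives the standard bound $L_2(n,\infty)\le1$. Eckstein & Nutz (2022) control the converged plan in total variation when the cost changes, and He (2026) studies the stability of matrix scaling in spectral terms. Pauwels & Vaiter (2023) prove that the derivatives of the iterates converge to the derivative of the limit. We know of no earlier determination of $L_p(n,K)$ for $K\ge2$. Our contributions are the following.

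- We bound $L_p(n,K)$ above by $O(Kn^{1/p})$, with explicit constants.
- We construct examples showing that both factors are necessary at once. The leading constants are sharp for $p=1$ and $p=\infty$.
- We find the order of $L_p(n,\infty)$ for all $p$, and its value up to an additive constant for $p\in\{1,\infty\}$. We then derive consequences for attention, unrolled differentiation and optimal transport.

## 2 Preliminaries

For a matrix, $\|\cdot\|_p$ is the $\ell_p$ norm of its entries, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $\circ$ is the entrywise product. For a linear map on matrices, $\|\cdot\|_{p\to p}$ is the induced norm. The maps $S_K$ are smooth, so
$$
L_p(n,K)=\sup_X\|DS_K(X)\|_{p\to p}.
$$
We write $\operatorname{osc}(a)=\max_i a_i-\min_i a_i$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

We first recall the bound for one softmax.

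**Lemma 1 (Softmax Jacobian; Nair, 2025, Theorem 1).** *At a point where softmax has output $s$, its Jacobian is $M(s)=\operatorname{Diag}(s)-ss^\top$. For every probability vector $s$ and every $1\le p\le\infty$, we have $\|M(s)h\|_p\le\frac12\|h\|_p$.*

It is convenient to treat rows and columns together.

**Definition 2.1 (Lines and scalings).** A *line* is a row or a column. Rows are *due* at odd times and columns at even times. For lines $u,v$ on opposite sides, $A_{uv}=A_{vu}$ denotes the entry where they cross. Put $z_u(0)=1$ for each column $u$. For $v$ due at time $k\ge1$, put
$$
z_v(k)=\Big(\sum_u A_{uv}z_u(k-1)\Big)^{-1},\qquad P^k_{uv}=z_v(k)A_{uv}z_u(k-1). \tag{1}
$$
Then $S_k(X)=P^k$.

The next two lemmas are forms of the standard derivative formulas (see Eisenberger et al., 2022; Pauwels & Vaiter, 2023).

**Lemma 2 (Jacobian after $K$ steps).** *Fix a direction $H$, and let $a_v(k)$ be the derivative of $-\ln z_v(k)$ along $X+tH$ at $t=0$. Let $Y_k=v,Y_{k-1},\dots,Y_0$ be the random walk whose step $j$ moves from $Y_j$ to $u$ with probability $P^j_{uY_j}$. Then*
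$$
a_v(k)=\mathbb E\sum_{j=1}^k(-1)^{k-j}H_{Y_jY_{j-1}}. \tag{2}
$$
*For each line $v$ due at time $K$, line $v$ of $DS_K(X)H$ equals*
$$
M(P^K_{\cdot v})\big(H_{\cdot v}-a(K-1)\big). \tag{3}
$$

Indeed, differentiating (1) gives $a_v(k)=\sum_uP^k_{uv}(H_{uv}-a_u(k-1))$ with $a(0)=0$, which unrolls to (2). Formula (3) holds because $P^K_{\cdot v}$ is the softmax of $X_{\cdot v}+\ln z(K-1)$.

All these quantities are continuous in $A$ on the set of nonnegative matrices with no zero line. Lower bounds for finite $K$ may therefore use such matrices. In particular, any such matrix with fewer than $n$ rows and fewer than $n$ columns can be *padded* to size $n\times n$ by a direct sum with a positive block. Padding does not change its iterates.

**Lemma 3 (Jacobian of the limit).** *Let $P=S_\infty(X)$. Let $\Pi$ be the orthogonal projection onto the matrices $(a_i+b_j)_{ij}$ for the norm $\|U\|_P^2=\sum P_{ij}U_{ij}^2$. Then $DS_\infty(X)$ is the symmetric operator*
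$$
J_PH=P\circ(H-\Pi H).
$$
*Every line of $J_PH$ sums to zero, and*
$$
\langle H,J_PH\rangle=\min_{a,b}\sum_{i,j}P_{ij}(H_{ij}-a_i-b_j)^2=\sum_{i,j}\frac{(J_PH)_{ij}^2}{P_{ij}}. \tag{4}
$$

To see this, differentiate the line-sum equations for $P$. The result is the set of normal equations for the minimum in (4). They determine $(a,b)$ up to $(a+t,b-t)$, so the implicit function theorem also gives smoothness.

## 3 Main Results

Formula (3) has a direct term, which Lemma 1 controls, and a term inherited from earlier steps. We bound the second by counting how often two coupled walks can cross the same entry.

**Theorem 1 (Lipschitz constant after $K$ steps).** *For all $n$, all finite $K\ge2$ and all $1\le p\le\infty$,*
$$
L_p(n,K)\le\frac12+\frac12\,n^{1/p}\Big\lceil\frac{K-1}{3}\Big\rceil^{1/p}(K-1)^{1-1/p}.
$$

The proof is in Appendix A.1. The bound may look wasteful, because it grows with $K$ although the iteration converges. Our main result shows that this growth occurs.

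**Theorem 2 (Tightness).** *Let $1\le p\le\infty$.*

*(a) For every $n\ge4$ and every finite $K\ge2$,*
$$
L_p(n,K)\ge\tfrac18(n-2)^{1/p}.
$$

*(b) There is an absolute constant $C$ such that, for all $n$ and all finite $K\ge3$, with $\eta=CK^3n^{-1/34}$,*
$$
L_p(n,K)\ge(1-\eta)\,\frac{K-2}{2}\Big(\frac n4\Big)^{1/p},
$$
$$
L_1(n,K)\ge(1-\eta)\,\frac n2\Big\lceil\frac{K-2}{3}\Big\rceil,\qquad L_\infty(n,K)\ge(1-\eta)\,\frac K2 .
$$

The proofs are in Appendices A.2 and A.3. Together, the two theorems give
$$
L_p(n,K)=\Theta(Kn^{1/p})\qquad\text{for }2\le K\le c\,n^{1/102},
$$
where $c>0$ is absolute. If $K\to\infty$ and $K=o(n^{1/102})$, then $L_1\sim nK/6$ and $L_\infty\sim K/2$. For the other values of $p$, the two bounds then differ by a factor of at most $(4/3)^{1/p}+o(1)$. We have not optimized the range of $K$.

The idea behind part (b) is that the iteration can be programmed. Four blocks of lines with suitably unequal sizes form a timer, which suppresses one chosen line at one chosen step and is negligible at all other steps. With such timers, we make the walk in (2) circulate around a short cycle, where it collects the same perturbation on every lap. At the last step, the accumulated change is passed to almost all $n$ output lines.

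We now turn to the converged operator.

**Theorem 3 (Lipschitz constant of the limit).** *For $n\ge2$, the following hold.*

*(a) $L_2(n,\infty)=\frac12$.*

*(b) $L_1(n,\infty)=L_\infty(n,\infty)$, and*
$$
\frac{\sqrt2-1}{2}\sqrt n-O(1)\le L_\infty(n,\infty)\le\frac{\sqrt2-1}{2}\sqrt n+2-\sqrt2 .
$$

*(c) For an absolute $c>0$ and all $1\le p\le\infty$,*
$$
c\,n^{|1/p-1/2|}\le L_p(n,\infty)\le\tfrac12\,n^{|1/p-1/2|}.
$$

The proof is in Appendix A.4. A bound independent of $n$ thus exists for every $p$ when $K=1$, only for $p=\infty$ when $2\le K<\infty$, and only for $p=2$ when $K=\infty$.

*Remark.* Theorem 3(a) is a short consequence of the softmax bound. The lower bound in Theorem 3(b) adapts a known example for electrical flows, in which one edge is placed in parallel with about $\sqrt n$ paths of length about $\sqrt n$ (see Schild et al., 2018). We add a doubly stochastic weighting that attains the optimal constant. The proof of Theorem 2(b) uses the familiar approximation of a sum of powers by its largest term. Wang (2026) studies a related limit of Sinkhorn dynamics at low regularization. In our construction, the block sizes grow along with the weights.

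The case of two steps already shows where the factor $n^{1/p}$ comes from.

**Example 1 (Two normalizations).** Let $d=n-2\ge1$, and pad the $2\times(d+1)$ matrix
$$
A(t)=\begin{pmatrix}e^{t}&\varepsilon&\cdots&\varepsilon\\ e^{-t}&\varepsilon&\cdots&\varepsilon\end{pmatrix}.
$$
After two steps, each of its last $d$ columns has top entry
$$
\frac{e^{-t}+d\varepsilon}{e^t+e^{-t}+2d\varepsilon}.
$$
At $t=0$, two logits move at unit speed and $2d$ outputs move at speed $1/(2+2d\varepsilon)$. Letting $\varepsilon\to0$ and using Theorem 1 gives
$$
\tfrac12(n-2)^{1/p}\le L_p(n,2)\le\tfrac12(n^{1/p}+1).
$$
Replacing $\varepsilon$ by $\varepsilon e^{-t}$ in the first row and by $\varepsilon e^t$ in the second doubles the limiting output speed. Hence $L_\infty(n,2)=1$ for $n\ge3$.

## 4 Implications of the Sinkhorn Lipschitz Constants

### 4.1 Certificates for doubly stochastic attention

Lipschitz analyses of attention often bound the map from scores to weights as a separate factor. When Sinkhorn steps replace softmax, this factor changes as follows.

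**Corollary 1.** *Let $K\ge1$ be finite. If every score changes by at most $\varepsilon$, then every weight changes by at most $K\varepsilon/2$. No smaller constant works for all sequence lengths. For $K\ge2$, no Frobenius-norm constant works for all sequence lengths.*

This combines Nair's theorem with Theorems 1 and 2 and Example 1.

### 4.2 Unrolled and implicit differentiation

Unrolled differentiation uses $DS_K$, while implicit differentiation uses $DS_\infty$. The former converges to the latter at each $X$ (Pauwels & Vaiter, 2023). By Theorem 3(a) and the triangle inequality, the largest Euclidean gap between them is within $1/2$ of $L_2(n,K)$.

**Corollary 2.** *For every finite $K\ge2$ and $n\ge4$,*
$$
\sup_X\|DS_K(X)-DS_\infty(X)\|_{2\to2}\ge\frac{\sqrt{n-2}}8-\frac12 .
$$
*For a small absolute $c>0$ and $2\le K\le cn^{1/102}$, this supremum is $\Theta(K\sqrt n)$.*

In this range, the worst-case gap grows in proportion to the number of steps.

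### 4.3 Entropic transport with bounded costs

One can ask for a bound that depends on the range of the logits in place of the dimension. The example for Theorem 3(b) uses logits in $[-3\ln n,0]$. Taking $n=\lfloor e^{B/3}\rfloor$ shows that any such bound is at least exponential in the range.

**Corollary 3.** *Suppose $\|DS_\infty(X)\|_{\infty\to\infty}\le\Lambda(B)$ for all $n$ and all $X$ with $\operatorname{osc}(X)\le B$. Then*
$$
\Lambda(B)\ge\frac{\sqrt2-1}{2}e^{B/6}-O(1).
$$

## 5 Closed-Form Validation of the Lipschitz Constants

Two of the constructions have explicit derivatives, so they can be compared with the upper bounds at moderate sizes. The numbers below are evaluations of these formulas.

In Example 1, take $n=1026$ and $d\varepsilon=0.01$. The local Euclidean constant is at least $32/2.02>15.8$. Theorem 1 bounds the global constant by $16.52$.

For the converged operator, formula (7) in Appendix A.4 and Theorem 3(b) give the following bounds on $L_\infty(n,\infty)$.

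| $(q,\ell)$ | $n$ | Lower bound | Upper bound |
|---|---|---|---|
| $(8,12)$ | $101$ | $2.21$ | $2.67$ |
| $(26,38)$ | $1002$ | $6.71$ | $7.15$ |
| $(84,120)$ | $10123$ | $21.00$ | $21.43$ |

## Conclusion

The norm-uniform constant $1/2$ is special to a single softmax. Iteration gives order $Kn^{1/p}$ over a polynomial range of $K$, and convergence gives order $n^{|1/p-1/2|}$. We have not determined the dependence on $K$ beyond that range, or the exact leading constants for general $p$. The examples for finite $K$ use widely separated logits, so smaller constants may hold on restricted inputs.

### Broader Impact Statement

This work is theoretical. It shows that a robustness certificate for a Sinkhorn layer cannot reuse the softmax constant without further assumptions.

## References

- R. P. Adams and R. S. Zemel. Ranking via Sinkhorn propagation. arXiv:1106.1925, 2011.
- M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
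- S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.
- M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard and D. Cremers. A unified framework for implicit Sinkhorn differentiation. *CVPR*, 2022.
- K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.
- G. Mena, D. Belanger, S. Linderman and J. Snoek. Learning latent permutations with Gumbel-Sinkhorn networks. *ICLR*, 2018.
- P. Nair. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.
- E. Pauwels and S. Vaiter. The derivatives of Sinkhorn–Knopp converge. *SIAM J. Optim.*, 2023.
- M. E. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.
- A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. *SODA*, 2018.
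- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.
- G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.
- N. Yudin et al. Pay attention to attention distribution: A new local Lipschitz bound for transformers. Preprint, 2025.

## A Appendix

### A.1 Proof of Theorem 1

Put $T=K-1$ and $a=a(T)$. For a probability vector $s$, the quantity $\|M(s)a\|_1$ is the mean absolute deviation of $a$ under $s$. It is therefore at most $\operatorname{osc}(a)/2$. The entries of $M(s)a$ sum to zero, so $\|M(s)a\|_\infty\le\operatorname{osc}(a)/4$. Hence $\|M(s)a\|_p\le2^{1/p}\operatorname{osc}(a)/4$. Applying this and Lemma 1 to the $n$ lines in (3) gives
$$
\|DS_K(X)H\|_p\le\tfrac12\|H\|_p+\tfrac14(2n)^{1/p}\operatorname{osc}(a). \tag{5}
$$

Take lines $v,v'$ due at time $T$. Run the walks $Y,Y'$ of Lemma 2 from them, independently until they meet and together afterwards. By (2),
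$$
a_v-a_{v'}=\mathbb E\langle\Phi,H\rangle,
$$
where $\Phi_e$ is the signed number of crossings of entry $e$ by $Y$ minus that of $Y'$. Clearly $\|\Phi\|_1\le2T$. We claim that $\|\Phi\|_\infty\le\lceil T/3\rceil$ in every outcome.

Call step $j$ *live* if $Y_j\ne Y'_j$. The live steps form an initial segment $T,T-1,\dots$, and the contributions of all other steps cancel. Let $e$ lie on the lines $\alpha,\beta$, with $\alpha$ due at time $T$. A live crossing contributes $+1$ to $\Phi_e$ if $Y$ moves from $\alpha$ to $\beta$ or $Y'$ moves from $\beta$ to $\alpha$. The reverse moves contribute $-1$.

Discard a positive crossing if the next step of the same walk is live and crosses $e$ back. Then $\Phi_e$ is at most the number of remaining positive crossings. Consider two of them, at steps $j\ge j'$.

- If they belong to the same walk, $j-j'$ is even and positive. It cannot equal $2$, since the crossing at step $j$ would then have been discarded.
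- If they belong to different walks, $j-j'$ is odd. It cannot equal $1$, since then $Y_{j'}=Y'_{j'}$ and step $j'$ would not be live.

The remaining crossings are thus at least three steps apart, so $\Phi_e\le\lceil T/3\rceil$. Exchanging the walks bounds $-\Phi_e$ and proves the claim.

Hölder's inequality now gives
$$
\operatorname{osc}(a)\le\lceil T/3\rceil^{1/p}(2T)^{1-1/p}\|H\|_p .
$$
Substituting into (5) proves the theorem. ∎

### A.2 Proof of Theorem 2(a)

Let $d=n-2\ge2$. On the side due at time $K$, take lines $c,o_1,\dots,o_d$. On the other side, take lines $x,x',r$. Set
$$
A_{xc}=A_{x'c}=A_{ro_i}=1,\qquad A_{xo_i}=A_{x'o_i}=\varepsilon,\qquad A_{rc}=0,
$$
and pad. By symmetry, $z_x=z_{x'}$ and all the $o_i$ have a common scaling $z_o$. For $k\equiv K\pmod2$, put $\rho_k=d\varepsilon z_o(k)/z_c(k)$. Equation (1) gives
$$
P^{k+1}_{xc}=\frac1{1+\rho_k},\qquad
\frac{\varepsilon z_x(k+1)}{z_r(k+1)}=\frac{\rho_k}{1+\rho_k},\qquad
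\rho_{k+2}=\frac{2d\rho_k}{1+3\rho_k}.
$$
The initial value is $\rho_0=d\varepsilon$ for even $K$, and $\rho_1=2d\varepsilon/(1+2\varepsilon)$ for odd $K$.

As $\varepsilon\to0$, we have $\rho_{K-2}\to0$. At $\varepsilon=1$, the initial value is at least $1$, and the recursion preserves this inequality. By continuity, some $\varepsilon>0$ gives $\rho_{K-2}=1$. For this $\varepsilon$, we have $P^{K-1}_{xc}=\frac12$, and each line $o_i$ of $P^K$ equals $(\frac14,\frac14,\frac12)$ on $(x,x',r)$.

Let $H_{xc}=1$ and $H_{x'c}=-1$, with all other entries zero. Exchanging $x$ and $x'$ preserves $A$ and negates $H$. Hence $a_c$, $a_{o_i}$ and $a_r$ vanish at all times, and $a_x(K-1)=-a_{x'}(K-1)=\frac12$. By (3), each line $o_i$ has derivative $(-\frac18,\frac18,0)$. Therefore
$$
L_p(n,K)\ge\frac{(2d)^{1/p}/8}{2^{1/p}}=\frac{d^{1/p}}8 .\qquad∎
$$

### A.3 Proof of Theorem 2(b)

Put $T=K-1\ge2$. We first replace (1) by an integer recursion and show that this recursion can be programmed. We then give two programs and read off the derivatives.

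**Definition A.1 (Design).** Consider a finite bipartite graph without isolated vertices, whose two sides are due at odd and even times respectively. Give it integers $m_v\ge0$ on the vertices and integers $w_{uv}$ on the edges. Give it also an integer $F_v(k)$ for each $0\le k\le T$ and each $v$ due at time $k$. The *offer* of a neighbour $u$ to $v$ at time $k$ is $w_{uv}+F_u(k-1)$.

These data form a *design* if, for $1\le k\le T$ and all $v$ due at time $k$,
$$
F_v(k)=m_v-\max_{u\sim v}\big(w_{uv}+F_u(k-1)\big), \tag{6}
$$
and the maximum is attained by a unique neighbour. We call this neighbour the *winner*.

A design and an integer $N\ge2$ determine a matrix, built in three steps.

1. Replace each vertex $v$ by a block of $N^{m_v}$ lines.
2. For an edge $uv$ with $m_u\ge m_v$, divide block $u$ into $N^{m_v}$ equal groups and join each group to its own line of block $v$. Give these $N^{m_u}$ entries equal values with total $N^{w_{uv}}$. All other entries are zero.
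3. Multiply each column in a column block $u$ by $N^{F_u(0)}$.

**Lemma 4 (Realization).** *Suppose the design has $V$ vertices and $\theta=KV/N\le1$. Then, with probability at least $1-8\theta$, a walk of Lemma 2 started at time $T$ moves to the block of the winner at every step. Moreover, at time $K$, the masses that a line in block $v$ gives to the neighbouring blocks $u$ are proportional to $N^{w_{uv}+F_u(T)}e^{\epsilon_u}$, where $|\epsilon_u|\le\theta$.*

*Proof.* The column multiplication in step 3 is equivalent to starting (1) from $z_u(0)=N^{F_u(0)}$, and we use this form. Each line in block $v$ has total weight $N^{w_{uv}-m_v}$ towards block $u$. The scalings are therefore constant on blocks and satisfy
$$
z_v(k)=\frac{N^{m_v}}{\sum_{u\sim v}N^{w_{uv}}z_u(k-1)}.
$$
Let $E_k=\max_v|\ln z_v(k)-F_v(k)\ln N|$. Every losing offer is smaller than the winning offer by at least $1$. Hence $E_k\le E_{k-1}+\ln(1+V/N)$, and so $E_k\le\theta$ for $k\le T$.

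At time $k$, the mass given to block $u$ is proportional to $N^{w_{uv}}z_u(k-1)$. This proves the second claim. It also shows that one step of the walk misses the winner with probability at most $e^{2\theta}V/N$. A union bound over $T$ steps proves the first claim. ∎

**Definition A.2 (Schedule).** A *schedule* has the same data as a design, except that $F_v(k)$ is specified only for certain *active* pairs $(v,k)$. For each active pair with $k\ge1$, we require (6) to hold with a unique winner when the maximum is restricted to neighbours active at time $k-1$. We also require $m_v,|w_{uv}|,|F_v(k)|\le2$.

**Lemma 5 (Programming).** *Every schedule extends to a design with the same values and winners at its active pairs. The extension adds at most $4T$ vertices per original vertex, and all $m_v\le33$. At each inactive pair $(v,k)$ of the original graph, $F_v(k)=m_v-9$.*

*Proof.* Set $F_v(k)=m_v-9$ at all inactive pairs. For each inactive pair $(v,k_0)$ with $k_0\ge1$, attach a *timer*. This is a new path $\xi_1\xi_2\xi_3\xi_4$ together with the edge $\xi_2v$, where
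$$
(m_{\xi_1},m_{\xi_2},m_{\xi_3},m_{\xi_4})=(0,16,33,17),
$$
$$
w_{\xi_1\xi_2}=0,\qquad w_{\xi_2\xi_3}=23,\qquad w_{\xi_3\xi_4}=0,\qquad w_{\xi_2v}=9 .
$$
Use the shifted time $j=k-k_0+1$, so that $\xi_2,\xi_4$ are due at even $j$ and $\xi_1,\xi_3$ at odd $j$. With $\psi(j)=\min(8j,1-8j)$, define
$$
F_{\xi_1}=-\psi(j-1),\qquad F_{\xi_2}=\psi(j),\qquad F_{\xi_3}=8j,\qquad F_{\xi_4}=25-8j .
$$

We check (6) on the timer.

- The vertices $\xi_1$ and $\xi_4$ have one neighbour each, and (6) holds by substitution.
- The vertex $\xi_3$ is offered $33-8j$ by $\xi_4$, and $23+\psi(j-1)\le32-8j$ by $\xi_2$. So $\xi_4$ wins and gives the value $8j$.
- The vertex $\xi_2$ is offered $-\psi(j-2)$ by $\xi_1$, $15+8j$ by $\xi_3$, and at most $11$ by $v$. For $j\le0$, the first offer equals $16-8j$ and wins, giving $8j$. For $j\ge2$, the first offer is at most $8j-16$, so the second wins and gives $1-8j$.

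It remains to check the original vertices. The timer offers $9$ to $v$ at time $k_0$, and at most $9-15=-6$ at all other times. An active original neighbour makes an offer in $[-4,4]$, and an inactive one offers at most $2+2-9=-5$. At an active pair, the scheduled winner therefore still wins. At an inactive pair, the timer of that pair wins with offer $9$, as required. ∎

**Two schedules.** Each schedule has two strands $y_0,\dots,y_T$ and $y'_0,\dots,y'_T$. The active pairs are exactly $(y_k,k)$ and $(y'_k,k)$, and each winner is the preceding vertex of the same strand.

The final vertices $x=y_T$ and $x'=y'_T$ are new vertices with $m=2$ and $F(T)=2$. We join $x$ only to $y_{T-1}$, with weight $-F_{y_{T-1}}(T-1)$, and treat $x'$ in the same way. Both then receive the offer $0$ at time $T$. It remains to specify the strands for $0\le k\le T-1$.

*Schedule I.* Take two disjoint 4-cycles, each with vertices labelled modulo $4$. Let $y_k$ be vertex $k$ of the first and $y'_k$ vertex $k$ of the second. On the cycles, all $m$, all $w$ and all active values of $F$ are zero. Each active pair with $k\ge1$ has exactly one neighbour active at time $k-1$, so this is a schedule.

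*Schedule II.* The strands share one edge $\alpha\beta$. Consecutive vertices of each strand are joined, and there are no other edges. In the table, each occurrence of $*$ is a new vertex, and $w$ is the weight of the edge to the preceding vertex.

| $k \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $y_k$ | $\alpha$ | $\beta$ | $*$ | $*$ | $*$ | $*$ |
| $(m,w,F)$ | $(0,-2,0)$ | $(0,0,0)$ | $(0,0,0)$ | $(0,0,0)$ | $(0,0,0)$ | $(2,0,2)$ |
| $y'_k$ | $*$ | $*$ | $*$ | $\beta$ | $\alpha$ | $*$ |
| $(m,w,F)$ | $(0,1,0)$ | $(0,0,0)$ | $(2,0,2)$ | $(0,-1,-1)$ | $(0,0,1)$ | $(0,0,-1)$ |

Along each strand, $F(k)=m-w-F(k-1)$. An active vertex can receive a competing offer from the other strand in only four cases.

- For $k\equiv0$, the vertex $\alpha$ is offered $-1$ by $y'_{k-1}$, against the intended $0$.
- For $k\equiv2$, the vertex $y'_k$ is offered $-1$ by $\beta$, against the intended $0$.
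- For $k\equiv3$, the vertex $\beta$ is offered $0$ by $y_{k-1}$, against the intended $1$.
- For $k\equiv5$, the vertex $y_k$ is offered $-1$ by $\alpha$, against the intended $0$.

The intended offer wins in every case, so this is also a schedule.

**The output block.** Apply Lemma 5 to either schedule. Add a vertex $o$ due at time $K$, with $m_o=34$, and a vertex $r$ on the other side, with $m_r=0$. Set
$$
w_{or}=0,\qquad w_{ox}=w_{ox'}=-1,\qquad F_o(k)=17(k-K+2),\qquad F_r(k)=17(K-1-k).
$$

The result is still a design. Equation (6) holds at $r$ by substitution. At times $k\le K-2$, the vertex $o$ is offered $17(K-k)\ge34$ by $r$, and $-8$ by each of $x,x'$. This gives (6) at $o$. Up to time $T$, the offers of $o$ to $x$ and $x'$ are at most $-1$, so they lose to the existing winning offers, which are $0$ or $9$.

This design has $V=O(K^2)$ vertices. Take $N=\lfloor n^{1/34}\rfloor-V$. We may assume $\eta<1$, since otherwise there is nothing to prove. If $C$ is large, we then have $\theta=O(K^3n^{-1/34})$ and $\theta\le1$. The associated matrix has at most
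$$
N^{34}+VN^{33}<(N+V)^{34}\le n
$$
lines on each side, so it can be padded. Block $o$ contains $N^{34}=(1-O(\theta))n$ lines.

Each line of block $o$ has exactly three nonzero entries, one in each of the blocks $x,x',r$. At time $K$, the corresponding offers are $1,1,0$. By Lemma 4, this line of $P^K$ equals $(\frac12,\frac12,0)+O(\theta)$.

**The derivatives.** Let $H$ be constant on the entries belonging to each edge of the design and zero elsewhere, with $\|H\|_\infty=1$. Define
$$
\Delta=H_{ox'}-H_{ox}+\sum_{k=1}^T(-1)^{T-k}\big(H_{y_ky_{k-1}}-H_{y'_ky'_{k-1}}\big).
$$
The sums in (2) are bounded by $K$ in absolute value. By Lemma 4, a walk from block $x$ or $x'$ follows its strand with probability $1-O(\theta)$. Formula (3) therefore shows that each line of block $o$ has two entries whose derivatives are $\mp\Delta/4+O(K\theta)$. Whenever $\Delta\ge K/9$, it follows that
$$
L_p(n,K)\ge(1-O(\theta))\,\frac{(2n)^{1/p}\,\Delta}{4\|H\|_p}.
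$$
We make three choices of $H$.

1. In Schedule I, put $(-1)^{T-k}$ on the edge between vertices $k-1$ and $k$ of the first cycle, and the opposite signs on the second cycle. These edges are single entries, so $\|H\|_p=8^{1/p}$. Here $\Delta=2(K-2)$.

2. In Schedule II, put $(-1)^{T-1}$ on the single entry $\alpha\beta$, so that $\|H\|_1=1$. For $1\le k\le K-2$, the first strand crosses this entry when $k\equiv1\pmod 6$, and the second when $k\equiv4\pmod 6$. Each crossing adds $1$ to $\Delta$. Hence $\Delta=\lceil(K-2)/3\rceil$.

3. Extend the first choice by $H_{xy_{T-1}}=H_{ox'}=1$ and $H_{x'y'_{T-1}}=H_{ox}=-1$. Then $\|H\|_\infty=1$ and $\Delta=2K$.

Each choice has $\Delta\ge K/9$, because $K\ge3$. They give the stated bounds for general $p$, for $p=1$ and for $p=\infty$ respectively. ∎

### A.4 Proof of Theorem 3

Put $\kappa=1+\sqrt2$, so that $1/\kappa=\sqrt2-1$. Since $J_P$ is symmetric, its induced norms for conjugate exponents are equal. It therefore suffices to treat $1\le p\le2$.

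**Upper bounds.** Taking $b=0$ in (4) and applying Lemma 1 to each row gives
$$
0\le\langle H,J_PH\rangle\le\sum_iH_{i\cdot}^\top M(P_{i\cdot})H_{i\cdot}\le\tfrac12\|H\|_2^2 .
$$
Thus $\|J_P\|_{2\to2}\le\frac12$.

For $p=1$, it suffices to take $H$ with a single nonzero entry, say $H_{11}=1$. Write $g=J_PH$, $t=g_{11}$ and $\omega=P_{11}$. By (4), $\sum g_{ij}^2/P_{ij}=t$. The other entries of $g$ in the first row sum to $-t$, and so do those in the first column. By Cauchy–Schwarz, the first row and column together contribute at least
$$
t^2\Big(\frac1\omega+\frac2{1-\omega}\Big)\ge\kappa^2t^2
$$
to this sum. It follows that $t\le\kappa^{-2}$ and
$$
\sum_{i,j\ge2}\frac{g_{ij}^2}{P_{ij}}\le t-\kappa^2t^2\le\frac1{4\kappa^2}.
$$
The first row and column have total $P$-mass at most $2$, and the whole matrix has mass $n$. Applying Cauchy–Schwarz separately to the entries with $i,j\ge2$ and to the rest gives
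$$
\|g\|_1\le\frac{\sqrt n}{2\kappa}+\sqrt{2t}\le\frac{\sqrt2-1}2\sqrt n+2-\sqrt2 .
$$
Applying it to all entries at once gives $\|g\|_1\le\sqrt{nt}\le\sqrt n/2$. The Riesz–Thorin theorem then yields
$$
\|J_P\|_{p\to p}\le\|J_P\|_{1\to1}^{2/p-1}\|J_P\|_{2\to2}^{2-2/p}\le\tfrac12n^{1/p-1/2}.
$$

**Lower bounds.** Our examples have zero entries. The next lemma transfers them to positive matrices.

**Lemma 6 (Approaching the boundary).** *Let $P$ be doubly stochastic, possibly with zeros. Suppose that $G_{ij}=H_{ij}-a_i-b_j$ and that $g=P\circ G$ has zero line sums. For $0<\delta<1$, let $Q=(1-\delta)P+\frac\delta n\mathbf 1\mathbf 1^\top$. Then $Q=S_\infty(\ln Q)$ and*
$$
\|J_QH-g\|_1\le3n\sqrt\delta\,\|G\|_\infty .
$$

*Proof.* The first claim holds because $Q$ is positive and doubly stochastic. Let $U=\Pi G$, with the projection taken for the weights $Q$. Then $J_QH=Q\circ(G-U)$. Since $g$ has zero line sums, $\langle g,U\rangle=0$. Using $Q_{ij}\ge\delta/n$, we obtain
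$$
\|U\|_Q^2=\langle Q\circ G,U\rangle=\frac\delta n\langle G,U\rangle\le\sqrt{\delta/n}\,\|G\|_2\|U\|_Q .
$$
Hence $\|Q\circ U\|_1\le\sqrt n\,\|U\|_Q\le n\sqrt\delta\,\|G\|_\infty$. Also $\|(Q-P)\circ G\|_1\le2n\delta\|G\|_\infty$. Adding the two bounds proves the lemma. ∎

First let $P$ be the direct sum of a $2\times2$ block of halves and an identity matrix. Let $H=G$ equal $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ on that block and zero elsewhere. Then $g=H/2$, and letting $\delta\to0$ gives $L_p(n,\infty)\ge\frac12$ for all $p$. This proves (a).

For (b), let $\omega=\sqrt2-1$, so that $1/\omega+2/(1-\omega)=\kappa^2$. Take an even $q\ge2$ and an integer $\ell\ge1$, and put $\gamma=\frac12-\frac{1-\omega}q$. Build $P$ as follows.

- Join a row $r_0$ to a column $c_0$ with weight $\omega$.
- Add $q$ internally disjoint paths $r_0,c_1,r_1,\dots,c_\ell,r_\ell,c_0$. On each path, the two end edges have weight $(1-\omega)/q$. The inner edges have weights $\gamma,1-\gamma,\dots,\gamma$.
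- Group the paths into pairs. For each pair, add a row with weight $\frac12$ on both copies of $c_1$, and a column with weight $\frac12$ on both copies of $r_\ell$.

Every line sums to one, and the matrix has size $1+q\ell+q/2$. If this is less than $n$, complete it with an identity block. Define
$$
R=\kappa^2+\frac1q\Big(\frac\ell\gamma+\frac{\ell-1}{1-\gamma}\Big).
$$
Let $H$ be $1$ at $(r_0,c_0)$ and zero elsewhere. Let $g$ be $1/R$ at $(r_0,c_0)$, let it take the alternating values $-\frac1{qR},\frac1{qR},\dots,-\frac1{qR}$ along each path, and let it vanish elsewhere. Then $g$ has zero line sums.

To apply Lemma 6, define a potential $\phi$ on the lines. Start from $\phi(r_0)=0$, and decrease $\phi$ by $1/(qRP_e)$ across each successive edge $e$ of a path. Every path gives the same final value $\phi(c_0)=-1+1/(\omega R)$. Give each line added for a pair the common potential of its two neighbours. Give the lines of the identity block potential zero.

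Put $G_{ij}=H_{ij}-\phi(\text{row }i)+\phi(\text{column }j)$. By construction, $P\circ G=g$. All potentials lie in $[-1,0]$, so $\|G\|_\infty\le2$. Lemma 6 with $\delta\to0$ gives
$$
L_1(n,\infty)\ge\|g\|_1=\frac{2\ell+2}{R}. \tag{7}
$$

For large $n$, choose an even $q=2\sqrt n/\kappa+O(1)$ and
$$
\ell=\Big\lfloor\frac{n-1-q/2}{q}\Big\rfloor=\frac{\kappa\sqrt n}2+O(1).
$$
Then $R=2\kappa^2+O(n^{-1/2})$, so $\|g\|_1=\sqrt n/(2\kappa)+O(1)$. This proves (b). Taking $\delta=n^{-2}$ in Lemma 6 loses at most $6$ and gives logits in $[-3\ln n,0]$, as used in Corollary 3.

Finally, $g$ has at most $2n$ nonzero entries and $\|H\|_p=1$. For $1\le p\le2$ and large $n$, Hölder's inequality gives
$$
L_p(n,\infty)\ge\|g\|_p\ge(2n)^{1/p-1}\|g\|_1\ge c\,n^{1/p-1/2}.
$$
After reducing $c$, the bound $L_p(n,\infty)\ge\frac12$ covers the remaining values of $n$. This proves (c). ∎
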